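# An Approximation Scheme for Strategic Sample Selection with Two Types and Sublinear Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holds $n$ samples from either a good or a bad distribution, and shows $m$ of them to a principal whom he wants to persuade. Zhang, Cheng and Conitzer (2019) asked whether optimal policies for $1<m<n$ have a natural structure and whether they can be computed efficiently. We answer both questions up to any additive error $\varepsilon>0$, for piecewise-constant distributions and $m\le\delta(\varepsilon)n$. Every policy is matched to within $\varepsilon$ by a mixture of *checklists*: monotone formulas over simple tests, whose size depends only on $\varepsilon$. For fixed $\varepsilon$, this gives a randomized algorithm that finds an $\varepsilon$-optimal deterministic policy in time polynomial in $n$ and the input length. If the number of samples is Poisson, the algorithm works for every $m$.

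## 1. Introduction

A decision maker with little time (the *principal*) often sees only the evidence that an interested party (the *agent*) puts in front of her. Each item may be authentic while the selection is misleading. Her protection is to announce in advance which selections will convince her.

For example, suppose a vendor has $n$ signed records of a product's performance, and a buyer can examine $m$ of them. She could ask for the best records. She could also ask for records whose serial numbers fit a rare pattern, which the vendor is likely to find only if he has many good records. She could combine many such requests, or let a few outstanding records replace many ordinary ones. Which combination should she use?

Zhang et al. (2019) formalized this problem. For one good and one bad distribution, they showed that likelihood-ratio thresholds are optimal when $m=1$ or $m=n$, and that this fails in between. They singled out the structure and computation of optimal policies for $1<m<n$ as their main open questions. The difficulty is that a policy is an arbitrary $m$-uniform hypergraph on the sample space, and it can exploit features of the samples that say nothing about the type.

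### 1.1. Our Results

We consider one good and one bad piecewise-constant distribution. Fix $\varepsilon>0$ and assume $m\le\delta n$, where $\delta>0$ depends only on $\varepsilon$. We address three questions.

1. How complicated does a policy need to be?
2. Can the principal find a near-optimal policy efficiently?
3. Can the agent respond to that policy efficiently?

For question (1), we construct a list of tests whose length depends only on $\varepsilon$. Each test checks, with some noise, that an additive score of the agent's whole dataset is large. Monotone formulas over this list attain the entire optimal tradeoff between the two errors, up to $\varepsilon$ (Theorem 1). They obey the same budget of $m$ samples as the policies they compete with.

For questions (2) and (3), we give a randomized algorithm that finds a deterministic policy with utility within $\varepsilon$ of optimal. For fixed $\varepsilon$ it runs in polynomial time. The agent can also find a best response in polynomial time, except with probability $\varepsilon$ (Theorem 2). When the number of samples is Poisson, we can compute a near-optimal policy with no restriction on $m$ (Corollary 1).

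Our constants grow very quickly with $1/\varepsilon$. We do not determine exact optima, and for fixed $n$ the range $\delta n<m<n$ remains open.

### 1.2. Related Research

Persuasion with a limited amount of hard evidence was studied by Fishman & Hagerty (1990) and Glazer & Rubinstein (2006). Di Tillio et al. (2021) compare selected observations with random ones. We use the model of Zhang et al. (2019), whose algorithm for piecewise-constant distributions requires $m=1$.

Individual tests like ours are known. Certifying that a set is large by hashing goes back to Goldwasser & Sipser (1986). The random DNFs of Talagrand (1996) and O'Donnell & Wimmer (2007) approximate a threshold using short certificates. Chaidos et al. (2024) certify a lower bound on total weight by revealing few elements, and our implementation of a test is a variant of their Telescope construction. Azar et al. (2026) give an interactive protocol for this task with an essentially optimal number of inspections.

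These works concern a single threshold. Our contribution is to show that a bounded number of tests can replace an arbitrary policy.

The proof borrows two further ideas from circuit complexity. One is random restriction (Håstad, 1986). The other is DNF sparsification (Gopalan et al., 2013; Lovett et al., 2020). Lemma 2 is a biased version of the latter and, following Lovett et al., studies the first satisfied term.

## 2. Preliminaries

The sample space is $X=[0,1)$. The types $g$ and $b$ are piecewise-constant densities, given by rational numbers. We discard pieces on which both vanish. We write $\theta(S)$ for the mass of a set and $\theta(w)$ for the mean of a function under $\theta\in\{g,b\}$.

The *dataset* $D$ consists of $n$ i.i.d. samples from $\theta$, which are almost surely distinct. A *policy* $\Pi$ is a measurable family of sets of at most $m$ samples, called *certificates*. It accepts $D$ if $D$ contains a certificate. This is equivalent to requiring reports of exactly $m$ samples, because reports can be padded. Randomized policies are mixtures of deterministic ones (Zhang et al., 2019), so our comparisons extend to them by averaging.

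Let $p_\theta(\Pi)$ be the probability that type $\theta$ is accepted. The principal's utility is $\kappa_gp_g-\kappa_bp_b$, where the given weights $\kappa_g,\kappa_b\in[0,1]$ include her prior. Its supremum over policies is $\mathrm{OPT}$.

A *score* is a step function $w:X\to[0,\infty]$. We write $w(D)=\sum_{x\in D}w(x)$.

**Definition 1.** A *test* is a pair $(w,s)$ of a score and a positive integer $s$, its *cost*. A dataset $D$ passes it with probability $1-\exp(-w(D)^s)$. Given $D$, different tests, including copies of the same pair, have independent outcomes. A *checklist* is an OR of ANDs of tests. Its cost is the largest total cost of one of the ANDs.

Equivalently, a test marks each tuple $(x_1,\dots,x_s)\in D^s$ independently with probability $1-\exp(-\prod_iw(x_i))$, and is passed if some tuple is marked. So a checklist of cost $m$ has certificates of at most $m$ samples. In Section 5 we replace the marks by explicit hash functions.

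We assume that $\varepsilon$ is small and $1/\varepsilon$ is an integer. The notation $O(\cdot)$ hides absolute constants. We write $c(\cdot)$ for a computable bound that depends only on its arguments and may change from line to line.

### 2.1. Illustrative Examples

Our first example shows what one test can do.

**Example 1.** Let $g$ be uniform. Let $b$ have density $1-6/m$ on $[0,1/2)$ and $1+6/m$ elsewhere, with $m$ large and $n\gg m^2$. Observing $m$ random samples gives almost no information. Now take $s=m$ and $w=3^{1/m}(2/n)\mathbf 1_{[0,1/2)}$. Then $w(D)^m$ is about $3$ under $g$ and about $3e^{-6}$ under $b$. Hence $p_g\approx0.95$ and $p_b<0.01$.

The second example explains why we aim for approximation.

**Example 2.** Let $m=3$ and $n=4$, with $g$ uniform on $[0,1/2)$ and $b$ uniform on $X$. To have $p_g=1$, almost every four points of $[0,1/2)$ must contain an accepted triple. The infimum of $p_b$ is then $1/16+t/4$, where $t$ is the infimum density of such a triple system. Whether $t=4/9$ is Turán's tetrahedron problem (see Keevash, 2011).

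## 3. Basic Results

We first record that short certificates usually survive the deletion of a few samples.

**Lemma 1.** *Let $D'\subseteq D$ be random finite sets with $\Pr[x\notin D'\mid D]\le\beta$ for each $x\in D$. A policy or checklist with certificates of size at most $k$ accepts them with probabilities that differ by at most $k\beta$.*

*Proof.* Fix a certificate in $D$, if there is one, and take a union bound over its elements. ∎

In particular, replacing $N$ i.i.d. samples by $N'$ changes acceptance by at most $k|N-N'|/\max(N,N')$. Changing their density pointwise by a factor $1\pm\beta$ changes acceptance by $O(k\beta)$, since both datasets can be thinned to a common law. The same bound holds for changing the biases of independent bits in a monotone DNF of width $k$.

**Lemma 2.** *Consider a monotone DNF of width $k$ on independent bits, each equal to 1 with probability at least $p$. We can delete all but $(e/p)^{k/\varepsilon}$ of its terms while lowering its acceptance probability by at most $\varepsilon$.*

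*Proof.* Let $I$ be the index of the first satisfied term, or $0$ if there is none. By the chain rule and independence of the bits, its entropy satisfies
$$H(I)=\sum_j\big[H(x_j)-H(x_j\mid I,x_{<j})\big]\le\sum_j\big[H(x_j)-H(x_j\mid I,x_{-j})\big]=\sum_jH(I\mid x_{-j}).$$
If flipping $x_j$ changes $I$, then the term selected when $x_j=1$ contains $j$. So, with $p_j=\Pr[x_j=1]$,
$$H(I\mid x_{-j})\le\frac{H(x_j)}{p_j}\Pr[j\in\text{term }I]\le\ln(e/p)\Pr[j\in\text{term }I].$$
Thus $H(I)\le k\ln(e/p)$. By Markov's inequality, the values of $I$ with probability below $(p/e)^{k/\varepsilon}$ have total probability at most $\varepsilon$. Delete those terms. ∎

**Lemma 3.** *Let $w$ be a score, $z\ge\Delta>0$, and $\xi\le1/3$. There is a test of cost $\lceil2(z/\Delta)\ln(1/\xi)\rceil$ that is passed with probability at least $1-\xi$ if $w(D)\ge z$, and at most $\xi$ if $w(D)\le z-\Delta$.*

*Proof.* Let $s$ be the stated cost and $\nu=\ln(1/\xi)$. Use $(\nu^{1/s}w/z,\,s)$. The two probabilities are at least $1-e^{-\nu}$ and at most $\nu e^{-2\nu}$. ∎

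If $z<\Delta$, the second case cannot occur, and we use a vacuous test of cost zero.

We also use three standard facts about total variation (TV) distance.

- **(F1)** Poisson processes with intensities $\mu,\mu'$ are within $\|\sqrt\mu-\sqrt{\mu'}\|_2$. Sets of $N$ i.i.d. samples from $\theta,\theta'$ are within $\sqrt N\|\sqrt\theta-\sqrt{\theta'}\|_2$. Normalizing two measures of mass at least $1/2$ increases this Hellinger distance by at most a constant factor.
- **(F2)** $\mathrm{Bin}(n,p)$ is within $p$ of $\mathrm{Poi}(np)$ (Barbour & Hall, 1984).
- **(F3)** Let $\lambda\ge1$ and $0\le y\le1/2$. Then $\mathrm{Poi}((1-y)\lambda)$ is within $O(\lambda^{-1/2}+y)$ of $\max(0,\lfloor G\rfloor)$, where $G$ is normal with mean $(1-y)\lambda$ and variance $\lambda$. This is discretized normal approximation (Chen et al., 2011, Chapter 7), followed by a change of variance.

## 4. The Structure of Near-Optimal Policies

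**Theorem 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $J$ with the following property. Given piecewise-constant $g,b$ and $m\le\delta n$, we can compute in polynomial time a list of at most $J$ tests. For every policy $\Pi$, some distribution over checklists of cost at most $m$ on this list satisfies*
$$p_g\ge p_g(\Pi)-\varepsilon,\qquad p_b\le p_b(\Pi)+\varepsilon.$$

The list does not depend on $\Pi$, and its length does not depend on $m$, $n$, or the number of pieces. Real-valued scores are computed to any required precision.

It suffices to prove the theorem with error $O(\varepsilon)$. We distinguish $m\le M$ from $m>M$. The constant $M=M(\varepsilon)$ is chosen large enough for Section 4.2, and $\delta$ is chosen last.

### 4.1. A Bounded Number of Reported Samples

Here each test asks for one sample from a small cell of high likelihood ratio. We restrict $\Pi$ to a random finite set, sparsify it, and move the surviving points to the best cells.

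*Proof of Theorem 1 for $m\le M$.* Reorder the pieces so that $q=b/g$ is nondecreasing. By Lemma 1, replacing $D$ by a Poisson process of intensity $n\theta$ changes acceptance probabilities by at most $M/\sqrt n\le M\sqrt\delta\le\varepsilon$. We work with these processes.

Put $\eta=\varepsilon/M$. By the strong law of large numbers, there is $i_0=c(\varepsilon,M)$ such that, with probability at least $1-\varepsilon$, arrival $i+i_0$ of a unit-rate Poisson process occurs after time $(1-\eta)i$ for all $i\ge1$. Let $T=\max(i_0/\varepsilon,1/\eta)$. Let $C_1,C_2,\dots$ be consecutive intervals, starting at $0$, each of $g$-mass $(1-\eta)/(Tn)$.

Draw a Poisson process $V=\{v_1<v_2<\cdots\}$ of intensity $Tng$. The certificates of $\Pi$ inside $V$ form a monotone DNF of width at most $m$, with one bit for each $v\in V$.

Keeping each $v$ with probability $1/T$ produces the good dataset. Keeping it with probability $\min(1,q(v)/T)$ produces a process of intensity at most $nb$. So, averaged over $V$, the DNF accepts with probability $p_g(\Pi)$ under the first biases and at most $p_b(\Pi)$ under the second.

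With probability at least $1-\varepsilon$, each point $v_{i+i_0}$ lies to the right of $C_i$. If this fails, use the checklist that always rejects. Otherwise take three steps, each costing the good type $O(\varepsilon)$:

1. Delete all terms containing one of $v_1,\dots,v_{i_0}$.
2. Lower the good bias to $p=1-e^{-(1-\eta)/T}\ge(1-2\eta)/T$.
3. Apply Lemma 2, which leaves at most $J=\lceil M(e/p)^{M/\varepsilon}\rceil$ variables.

None of these steps helps the bad type. For small $\delta$, the cells $C_1,\dots,C_J$ exist.

Replace the $r$-th remaining variable $v$ by the test $(\infty\cdot\mathbf 1_{C_r},1)$, which asks whether $D$ meets $C_r$. These events are independent. Each has probability $p$ under $g$. Since $C_r$ lies to the left of $v$, its probability under $b$ is at most $\min(1,nb(C_r))\le\min(1,q(v)/T)$. Monotonicity of the DNF completes the proof. ∎

### 4.2. Many Reported Samples

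For large $m$, the principal generates almost an entire dataset herself, leaving out a random *window* of relative size about $L/m$. A certificate of $\Pi$ then has only about $L$ points in the window. For each of them, she asks the agent to pass a test of cost about $m/L$.

Her simulated data must reflect what the agent really holds. The following definition describes the information she needs.

**Definition 2.** Let $E$ be a part of the random dataset $D$. A *summary* of $E$ consists of:

- a discrete random variable $\sigma$, the *level*, determined by the variables used to generate $E$ and having the same support under both types;
- a finite set $\Sigma$ of levels, called *claims*, each with a set of tests;
- random sets $F_r$, one for each level $r$, that are independent of $(D,\sigma)$, where $F_r$ has the law of $E$ given $\sigma=r$ under $g$.

A claim is *passed* if all its tests are passed. The *cost* of the summary is the largest total cost of a claim. It has *error* $\xi$ if the following hold.

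- **(S1)** For each $r$, the law of $E$ given $\sigma=r$ under $b$ is within TV distance $\xi$ of the law of $F_r$.
- **(S2)** Under $g$, with probability at least $1-\xi$, the level $\sigma$ is a claim and is passed.
- **(S3)** Under $b$, with probability at least $1-\xi$, every passed claim $r$ has $F_r\subseteq F_\sigma$.

We call three kinds of changes to the law of the dataset *harmless*: a change of $O(\varepsilon)$ in TV distance, a change that costs $O(\varepsilon)$ by Lemma 1, and the deletion of bad-type samples from a region where all scores on our list vanish.

Each changes the acceptance probabilities of our checklists by $O(\varepsilon)$. None lowers $p_g(\Pi)$ or raises $p_b(\Pi)$ by more than $O(\varepsilon)$. So it suffices to prove Theorem 1 after $O(1)$ harmless changes.

**Proposition 1.** *Let $m$ and $n/m$ be sufficiently large in terms of $\varepsilon$. Either a single test of cost at most $m$ has $p_g\ge1-2\varepsilon$ and $p_b\le2\varepsilon$, or there is a positive integer $A\le c(\varepsilon)$ with the following property. Put*
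$$\zeta=\varepsilon/A,\qquad L=8A^2/\varepsilon^3.$$
*After $O(1)$ harmless changes, the dataset is a disjoint union $D=E\cup W$ such that:*

- **(N1)** *There are disjoint sets $Z_1,\dots,Z_d$, with $d\le A$ and $\lambda_j=ng(Z_j)\ge L^3m$. Under both types, $N_j=|D\cap Z_j|$ always has the form $\lambda_j(1+u_j/m)$ with $|u_j|\le A$.*
- **(N2)** *The set $E$ has exactly $n_j=\lfloor\lambda_j(1-L/m)\rfloor$ points in $Z_j$. Given $E$ and the counts, $W$ consists of $N_j-n_j$ independent samples from $g(\cdot\mid Z_j)$ for each $j$. Under $g$, given $D$, the sets $W\cap Z_j$ are independent uniformly random subsets of $D\cap Z_j$ of these sizes.*
- **(N3)** *The set $E$ has a summary with error $O(\varepsilon)$, cost at most $\zeta m$, and at most $c(\varepsilon)$ claims. Given its level, the counts are independent of $E$.*

*In polynomial time we can find the single test, or else $A$, the sets $Z_j$, and a list of $c(\varepsilon)$ tests containing those of the summary.*

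The proof is in the appendix. The bound $\zeta A=\varepsilon$ is essential: the fraction of the budget spent on the summary must be small relative to the range of the $u_j$.

*Proof of Theorem 1 for $m>M$.* In the first case of Proposition 1, the single test suffices. In the second, put
$$k=\lceil(1+\zeta)L\rceil,\qquad s=\lfloor(1-\zeta)m/k\rfloor,\qquad T=L/\varepsilon.$$

*Step 1: shorten the certificates.* Draw the sets $F_r$. Let $\Pi_r$ consist of the sets $R$ with $|R|\le k$ for which $\Pi$ accepts $F_r\cup R$. For the analysis, draw a fresh window $W'$ with the same counts as $W$. By (N2), (N3) and (S1), the pair $(F_\sigma,W')$ has the law of $(E,W)$ under $g$, and is within $O(\varepsilon)$ of it under $b$.

Under $g$, choose a certificate as a function of $D$ whenever one exists. By (N2), the number of its points in $W$ is a sum of independent hypergeometric variables. Its mean is at most
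$$m\max_j\frac{N_j-n_j}{N_j}\le\frac{L+A+1}{1-A/m}\le(1+\zeta/2)L,$$
and its variance is at most its mean. By Chebyshev's inequality, it exceeds $k$ with probability at most $8/(\zeta^2L)=\varepsilon$. Together with (S2) and (S3), this gives
$$\Pr\nolimits_g[\sigma\text{ is a passed claim and }\Pi_\sigma\text{ accepts }W']\ge p_g(\Pi)-O(\varepsilon),\tag{1}$$
$$\Pr\nolimits_b[\Pi_r\text{ accepts }W'\text{ for some passed claim }r]\le p_b(\Pi)+O(\varepsilon).\tag{2}$$
Given $D$, $\sigma$, the sets $F_r$, and the outcomes of the claims, each event is a policy on $W'$ with certificates of size at most $k$.

*Step 2: replace the window by bits.* Let $\omega_j=L\lambda_j/m\ge L^4$. Independently of everything else, draw a Poisson process $V$ of intensity $\sum_jT\omega_j\,g(\cdot\mid Z_j)$. Let $f_r$ be the DNF formed by the certificates of $\Pi_r$ inside $V$. Set the bit of each $v\in V\cap Z_j$ to 1 independently with probability
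$$\pi_j(u)=(1+u_j/L)/T.$$
The selected points form a Poisson process whose mean count in $Z_j$ is within 1 of $N_j-n_j$. By Lemma 1, using it in place of $W'$ changes (1) and (2) by $O(k\sum_j\omega_j^{-1/2})=O(A/L)=O(\varepsilon)$.

*Step 3: replace the bits by tests.* Give each $v\in V\cap Z_j$ its own copy of the test $(T^{-1/s}\mathbf 1_{Z_j}/\lambda_j,\,s)$. Since $s/m=(1+O(\zeta))/L$,
$$(1+u_j/m)^s=1+u_j/L+O(A\zeta/L+A^2/L^2)=1+u_j/L+O(\varepsilon/L).$$
Given $D$, these tests are therefore passed independently with probabilities
$$1-\exp\!\big(-(1+u_j/m)^s/T\big)=\pi_j(u)\big(1+O(\varepsilon/L)\big).$$
By Lemma 1, substituting them for the bits changes (1) and (2) by $O(k\varepsilon/L)=O(\varepsilon)$.

*Step 4: sparsify.* For each claim $r$ and each $u\in(\varepsilon\mathbb Z)^d\cap[-A,A]^d$, apply Lemma 2 to $f_r$ with biases $\pi_j(u)\ge1/(2T)$. Let $f'_r$ contain every term kept for some such $u$.

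Any actual vector of passing probabilities is within a factor $1+O(\varepsilon/L)$ of one of these bias vectors. So replacing $f_r$ by $f'_r$ costs the good type $O(\varepsilon)$. It cannot help the bad type.

The resulting random checklist is
$$\bigvee_{r\in\Sigma}\big(\text{claim }r\text{ is passed}\ \wedge\ f'_r\big).$$
It has the required acceptance probabilities, and its cost is at most $\zeta m+ks\le m$. It uses at most $|\Sigma|\,(2A/\varepsilon+1)^d\,k\,(2eT)^{k/\varepsilon}\le c(\varepsilon)$ tests from Step 3. The list in the theorem consists of that many copies of each of the $d$ tests from Step 3, together with the list from Proposition 1. ∎

## 5. Computing a Near-Optimal Policy

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for piecewise-constant $g,b$ and $m\le\delta n$. A randomized algorithm running in time $c(\varepsilon)\cdot\mathrm{poly}(n,\text{input length})$ outputs a deterministic policy. With probability at least $1-\varepsilon$:*

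1. *Its utility is at least $\mathrm{OPT}-\varepsilon$.*
2. *Within the same time bound, the agent can find an accepted report whenever one exists, except with probability $\varepsilon$ over the dataset of either type. He also obtains a witness of acceptance that the principal can check within this bound.*

Part 1 assumes an agent who best-responds exactly. It does not rely on any computational limitation of the agent.

*Proof.* We first implement a test $(w,s)$ with error $O(\xi)$, for a small $\xi$. Let $B=\lceil\ln(1/\xi)\rceil$. Capping $w$ at $B$ changes the passing probability by at most $\xi$.

A *link* is a pair $(x,a)$ with $x\in D$ and $a\in\{1,\dots,B\}$. A *chain* is a sequence of $s$ links $l_i=(x_i,a_i)$, with repetitions allowed. Independently draw $h_1,\dots,h_{s+1}$ from pairwise independent hash families with uniform values in $[0,1)$. Call a chain *valid* if
$$h_i(l_1,\dots,l_i)<w(x_i)/B\ \text{ for all }i\le s,\qquad h_{s+1}(l_1,\dots,l_s)<1/R,$$
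where $R=\lceil sB^2/\xi\rceil$. Make $R$ independent copies of this construction. The test is passed if some copy has a valid chain.

Fix $D$, and put $\mu=w(D)$ and $\nu=\mu^s$. Let $Y$ count the valid chains in one copy, so $\mathbb EY=\nu/R$. Ordered pairs of chains whose common prefix has length exactly $i<s$ contribute at most $\mu^{2s-i}/R^2$ to $\mathbb E[Y(Y-1)]$. If $\nu\le B$, inclusion–exclusion therefore gives
$$\Pr[Y>0]=\nu/R-O(sB^2/R^2).$$
The test is then passed with probability $1-e^{-\nu}+O(\xi)$. If $\nu>B$, scale $w$ down until $\nu=B$. This only removes valid chains, and one remains with probability $1-O(\xi)$.

The agent applies the same scaling when $\nu>B$ and searches the valid prefixes breadth first. Each copy has at most $B$ of them at each depth in expectation. By Markov's inequality, he can stop after polynomial time and miss an existing chain with probability only $O(\xi)$. The chains are his witness.

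Finite precision suffices. We identify samples by enough leading bits that they are distinct with probability $1-\xi$. We use random affine maps over $\mathbb F_2$ as hashes, with enough output bits that every threshold has relative rounding error at most $\xi/s$. This changes $\nu$ by a factor $1+O(\xi)$ and requires polynomially many bits.

Now apply Theorem 1 with accuracy $\varepsilon'$, a sufficiently small multiple of $\varepsilon^2$. Utility is linear, so one of the $c(\varepsilon)$ checklists of cost at most $m$ on the list has utility at least $\mathrm{OPT}-2\varepsilon'$. Estimate all their utilities by simulation, and choose the best. Implement its tests as above with $\xi=\varepsilon'/J$, and fix the hashes.

The result is a deterministic policy with expected utility at least $\mathrm{OPT}-O(\varepsilon')$. No realization has utility above $\mathrm{OPT}$, so Markov's inequality gives part 1. Applying Markov's inequality to the agent's failure probabilities gives part 2. ∎

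The principal may not know the size of the dataset, and the two types may produce samples at different rates. In the Poisson version of this setting, the restriction on $m$ disappears.

**Corollary 1.** *Suppose the two datasets are Poisson processes with piecewise-constant intensities $\mu_g,\mu_b$ of total mass at most $\Lambda$, and the agent reports at most $m$ samples. For every $m$, we can find a deterministic policy within $\varepsilon$ of optimal, with probability at least $1-\varepsilon$, in time $c(\varepsilon)\cdot\mathrm{poly}(m,\Lambda,\text{input length})$.*

*Proof.* Let $\varepsilon'$ be a sufficiently small multiple of $\varepsilon^2$, and let $n=\lceil m\Lambda/\varepsilon'+m/\delta(\varepsilon')\rceil$. Give type $\theta$ density $\mu_\theta/n$ on $X$, and put its remaining mass uniformly on a new piece.

By (F2) and Lemma 1, $n$ samples from this distribution can be replaced by the Poisson dataset together with $n$ independent samples from the new piece. This changes acceptance probabilities by $O(\varepsilon')$. In particular, the optimum of the new instance is at least the original optimum minus $O(\varepsilon')$.

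Apply Theorem 2 with accuracy $\varepsilon'$. The principal draws the $n$ extra samples herself and lets the agent use them for free. The expected loss is $O(\varepsilon')$, and Markov's inequality completes the proof. ∎

## 6. Conclusion

For one good and one bad piecewise-constant distribution and $m\le\delta(\varepsilon)n$, checklists of bounded size attain the optimal error tradeoff up to $\varepsilon$ (Theorem 1). This yields a polynomial-time approximation scheme for the principal, with efficient responses for the agent (Theorem 2). With Poisson sample sizes, the scheme covers every $m$ (Corollary 1).

Three questions remain. Is there an approximation scheme when $n$ is fixed and $m/n$ is bounded away from zero? Can the dependence on $1/\varepsilon$ be made practical? Does Theorem 1 extend to any fixed number of good and bad distributions?

## A. Proof of Proposition 1

Put $\rho=n/m$, $C=800/\varepsilon^2$, and $y=1-b/g$, with $y=-\infty$ where $g=0$. Both $m$ and $\rho$ are assumed large relative to all constants chosen below.

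### A.1. Instances That One Test Does Not Solve

**Lemma 4.** *Either a test of cost at most $m$ has both errors at most $2\varepsilon$, or there is a probability density $h\le(1+C/m)b$, vanishing where $g$ does, with $n\int(h-g)^2/g\le C$.*

*Proof.* Let $C_0=6/\varepsilon$. Call a score $w$ *decisive* if its gap $\Gamma=n(g(w)-b(w))$ satisfies
$$\Gamma>C_0\Big(\sqrt{n\operatorname{Var}_gw}+\sqrt{n\operatorname{Var}_bw}+\rho\,g(w)\Big).$$
For a decisive score, apply Lemma 3 with $z=ng(w)-\Gamma/3$, $\Delta=\Gamma/3$ and $\xi=\varepsilon$. Since $z/\Delta\le3m/C_0$, the cost is at most $m$. By Chebyshev's inequality, each error is at most $\varepsilon+9/C_0^2\le2\varepsilon$.

Let $r=8C_0/m$. Suppose first that $(1+r)\,b(g>0)<1$. Then $w=\mathbf 1_{g>0}$ has $\Gamma\ge4C_0\rho$, $\operatorname{Var}_gw=0$ and $n\operatorname{Var}_bw\le\Gamma$, so it is decisive.

Otherwise, choose $a\ge1$ such that $h=\min(ag,(1+r)b)$ has mass 1. Put $\chi=\int(h-g)^2/g$. Let $w=a-h/g$ where $g>0$, and $w=0$ elsewhere. Wherever $w>0$ we have $h=(1+r)b$. Hence
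$$g(w)=a-1,\qquad b(w)=\frac{a-1-\chi}{1+r},\qquad\operatorname{Var}_gw=\chi,$$
and $\Gamma\ge n\chi/2+4C_0\rho(a-1)$.

Also, $b\le ag$ on $\{w>0\}$, and $b(w=0)\le a\,g(w=0)+r$. Therefore
$$\operatorname{Var}_bw\le b\big((w-a+1)^2\big)\le a\chi+r(a-1)^2.$$
If $w$ is not decisive, then using $\sqrt{nr}\le\rho$ we obtain
$$n\chi/2+2C_0\rho(a-1)\le2C_0\sqrt{an\chi}\le n\chi/4+4C_0^2a.$$
As $\rho\ge8C_0$, this forces $a\le4/3$, and then $n\chi\le C$. ∎

From now on assume that $h$ exists. For every set $S$ and every $\tau\in[2C/m,1]$, we have
$$n\int_{y>\tau}gy^2\le4C,\tag{3}$$
$$n|b(S)-g(S)|\le C\rho+\sqrt{Cn\,g(S)},\tag{4}$$
$$n\,\theta(|y|>\tau)=O\big(C(\rho/\tau+1/\tau^2)\big)\quad\text{for }\theta\in\{g,b\},\tag{5}$$
$$n\int_{|y|\le1/\rho}gy^2\le4C.\tag{6}$$

For (3), note that $1-h/g\ge y/2$ on $\{y>\tau\}$. For (4), use that $b$ and $h$ are within TV distance $C/m$, and apply Cauchy–Schwarz to $h-g$.

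For (5) under $g$, use (3) on $\{y>\tau\}$, and use (4) on $\{y<-\tau\}$, where $b-g\ge\tau g$. Another application of (4) gives (5) under $b$.

For (6), call the left side $v$ and write $gy^2=y(g-h)+y(h-b)$. This gives $v\le\sqrt{Cv}+2C$, so $v\le4C$.

### A.2. Building Summaries

Summaries of independent parts can be combined by taking tuples of levels and unions of the sets $F_r$. Costs and errors add. A part with the same law under both types has a trivial summary, with one level and no tests.

**Lemma 5.** *Let $\Delta>0$, $R\ge1$, and let $1/\xi\ge3$ be an integer. Suppose a random variable $Y$ has $|Y|\le R\Delta$ with probability at least $1-\xi$ under $g$. Suppose a score $w$ and a number $z\ge0$ satisfy $|w(D)-z-Y|\le\xi\Delta/3$ with probability at least $1-\xi$ under each type.*

*Then there is a grid of spacing $\Delta$ with a test of cost at most $c(R,\xi)(1+z/\Delta)$ at each grid point $a$ with $|a|\le(R+1)\Delta$. Under each type, with probability $1-O(\xi)$, the tests passed are exactly those with $Y\ge a$. If a second score approximates $z-Y$ in the same way, the same grid also has such tests for $Y<a$. All tests come from an explicit list of length $c(R,\xi)$.*

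*Proof.* Consider the $1/\xi$ shifts of $\Delta\mathbb Z$ by multiples of $\xi\Delta$. A real number is at distance less than $\xi\Delta$ from at most two of them. So for some shift, $Y$ is this close to the grid with probability at most $4\xi$ under each type.

At each grid point $a$, apply Lemma 3 with threshold $z+a$, precision $\xi\Delta/2$ and error $\xi/R$. For the second score use threshold $z-a$. A union bound gives the claim. The list contains the tests for all shifts. ∎

To *measure* $Y$ with step $\Delta$, we let the level be the grid interval containing $Y$. The claims are the levels that meet $[-R\Delta,R\Delta]$, and each uses the test at its left endpoint. This gives (S2). It gives (S3) if the sets $F_r$ increase with $r$. If we test both endpoints, (S3) holds without this monotonicity.

We next summarize the samples that clearly favor the good type.

**Lemma 6.** *Let $\tau\in[2C/m,1]$, and let $E$ be a Poisson process of intensity $n\theta$ on $\{y>\tau\}$. After a TV change of $O(\varepsilon)$, it has a summary with error $O(\varepsilon)$, at most $c(\varepsilon)$ claims, and cost at most $c(\varepsilon)/\tau$.*

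*Proof.* Put $\alpha=\varepsilon^2/C$, $\gamma=\varepsilon^4\alpha^2$, and $y_j=(1+\alpha)^{-j}$ for $j\ge1$. Divide the region into classes according to $y\in(y_j,(1+\alpha)y_j]$, and replace $b$ by $(1-y_j)g$ on class $j$. We have $(\sqrt{1-y_j}-\sqrt{1-y})^2\le2\alpha y^2$. So by (3) and (F1), the change is $O(\varepsilon)$.

Let $\mu_j$ be the expected count in class $j$ under $g$. Then
$$\sum_j\mu_jy_j^2\le4C,\qquad\sum_{y_j\le\gamma}y_j\le2\gamma/\alpha,\qquad\sum_{y_j\le\gamma}\sqrt{y_j}=O(\varepsilon^2).$$
Given its count, a class consists of i.i.d. points with the same law under both types. We generate them as an initial segment of one infinite sequence, so larger counts give larger sets. There are three kinds of classes.

*Classes with $y_j>\gamma$.* There are at most $c(\varepsilon)$ of them, and each has $\mu_j\le4C/\gamma^2$. Measure each count with step $1/2$, with $\xi$ equal to $\varepsilon$ divided by their number. The level determines the count, so (S1) and monotonicity hold. The cost is at most $c(\varepsilon)$.

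*Classes with $y_j\le\gamma$ and $\mu_j<1/y_j$.* For these, $\sum\mu_jy_j^2\le2\gamma/\alpha\le\varepsilon^2$. By (F1), we may give them the good law under both types.

*The remaining classes.* If there are any, (F3) lets us generate their counts as
$$\max\big(0,\lfloor\mu_j+\sqrt{\mu_j}\,G_j\rfloor\big),$$
at a total TV cost of $O(\sum\sqrt{y_j})$. Here $G\sim\mathcal N(0,I)$ under $g$ and $G\sim\mathcal N(-e,I)$ under $b$, where $e_j=y_j\sqrt{\mu_j}$.

Let $Y=\langle e,G\rangle$, which has mean zero and variance at most $4C$ under $g$. Let $w$ equal $y_j$ on each remaining class $j$ and zero elsewhere, and let $z=\sum\mu_jy_j\le8C/\tau$. Unless a count is truncated at zero, which has probability $O(\sum1/\mu_j)=O(\gamma/\alpha)$, we have $|w(D)-z-Y|\le2\gamma/\alpha$. So we can measure $Y$ with $\Delta=\xi=\varepsilon$ at cost at most $c(\varepsilon)/\tau$.

The log-likelihood ratio of $G$ is $Y$ plus a constant. It varies by at most $\varepsilon$ within a level, which gives (S1).

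Finally, write $G=G^\perp+Ye/\|e\|^2$, where $G^\perp$ is independent of $Y$. Generate all the $F_r$ from one fresh copy of $G^\perp$, drawing $Y$ from its good law conditioned on level $r$. Since every $e_j$ is nonnegative, these sets increase with $r$. ∎

We now split into two cases according to a constant $H=H(\varepsilon)\ge1$, which is chosen in the first case.

### A.3. The Case $m>H\sqrt n$

Here $\rho<m/H^2$ and $\rho^2<n/H^2$.

**Constants.** For $\eta\le1$ with $1/\eta$ an integer, put $A=C/(\eta\varepsilon)$. Let $\eta'<\eta$ be the reciprocal of an integer, sufficiently small in terms of $\varepsilon$ and $\eta$.

Start at $\eta=1$ and iterate $\eta\mapsto\eta'$. The bands $\{\eta'/\rho<|y|\le\eta/\rho\}$ are disjoint. By (6), one of the first $4C/\varepsilon^2$ of them satisfies
$$n\int_{\eta'/\rho<|y|\le\eta/\rho}gy^2\le\varepsilon^2.\tag{7}$$
Fix this $\eta$. The constant $H$ is chosen large enough for all of the finitely many candidates. Put $K=C/\varepsilon^2$, and partition $X$ into four regions:

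- the *core* $Z=\{|y|\le\eta/\rho\}$;
- the *middle* $\{\eta/\rho<|y|\le K/\rho\}$;
- the *positive tail* $\{y>K/\rho\}$;
- the *negative tail* $\{y<-K/\rho\}$.

We take $d=1$ and $Z_1=Z$. By (5), the expected count outside $Z$ is $O(C\rho^2/\eta^2)\le\varepsilon n$, and the expected count in the tails is $O(\varepsilon^2\rho^2)$. In particular, $\lambda_1\ge n/2\ge L^3m$.

By (F2), we may make the part outside $Z$ a Poisson process. The core then receives as many i.i.d. points as are needed to reach a total of $n$.

**The middle.** Divide it into $q\le c(\varepsilon,\eta)$ classes, on each of which $y$ varies by at most $\varepsilon\eta/(C\rho)$. On each class, replace $b$ by the multiple of $g$ with the same mass. By (F1), this costs $O(\varepsilon)$.

Measure each count, centered at its good mean, with $\Delta=\varepsilon\rho/(qK)$ and $\xi=\varepsilon/q$. Its mean and variance are $O(C\rho^2/\eta^2)$. So we can take $R\le c(\varepsilon,\eta)$, and the total cost is at most $c(\varepsilon,\eta)\rho\le\zeta m/3$ for large $H$.

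Within a level, the log-likelihood ratio of a count varies by $O(\Delta K/\rho)=O(\varepsilon/q)$, which gives (S1). Initial segments of one i.i.d. sequence give increasing sets $F_r$.

**The size of the core.** In the formula for the core count, replace the count in the tails by its mean under the given type. Replace each middle count by the count value at the left endpoint of its level, and round the result. The expected absolute change is $O(\varepsilon\rho)$, which is harmless by Lemma 1. For each type, $N_1$ is now a function of the middle levels.

By (4) and (5), the original core count has mean $\lambda_1+O(C\rho/\eta)$ and variance $O(C\rho^2/\eta^2)$. So $|N_1-\lambda_1|\le A\lambda_1/m$ with probability $1-O(\varepsilon)$. When this fails, reset $N_1$ to $\lfloor\lambda_1\rfloor$. This gives (N1).

**The tails.** They are now independent of everything else. On the negative tail, thin the bad process to intensity $ng$. This is harmless because all our scores vanish there. On the positive tail, Lemma 6 gives a summary of cost at most $c(\varepsilon)\rho\le\zeta m/3$.

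**The contents of the core.** Let $g_0=g(\cdot\mid Z)$. By (7) and (F1), we may replace the bad distribution on $Z$ by the density $b_0$ proportional to $g\,(1-y\mathbf 1_{|y|\le\eta'/\rho})$.

Put $\ell=\ln(g_0/b_0)$, so that $|\ell|\le2.5\eta'/\rho$. By (6), the second moment of $\ell$ is $O(C/n)$ under both $g_0$ and $b_0$. So is the absolute value of its mean, because $g_0(e^{-\ell})=b_0(e^\ell)=1$.

Call the first $n_1$ core points the *base*, and let $W$ be the remaining ones. Since $|W|\le2L\rho$, drawing $W$ from $g_0$ under both types costs $O(\sqrt{LC/m})\le\varepsilon$ by (F1). With $E=D\setminus W$, this gives (N2).

Let $Y$ be the sum of $\ell$ over the base. Its mean and variance are $O(C)$. The two scores $w^\pm=(3\eta'/\rho\pm\ell)\mathbf 1_Z$ satisfy
$$w^\pm(D)=z\pm Y\pm\ell(W)+O(\eta'A),\qquad z=3\eta'\lambda_1/\rho\le3\eta'm.$$
The mean and variance of $\ell(W)$ are $O(LC/m)$. So for small $\eta'$ and large $m$, Lemma 5 measures $Y$ from both sides with $\Delta=\xi=\varepsilon$. The cost is at most $c(\varepsilon)(1+\eta'm)\le\zeta m/3$. The conditions on $\eta'$ involve only $\varepsilon$ and $A$, as required.

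Since $Y$ is the log-likelihood ratio of the base, (S1) holds. Combining the summaries of the base, the middle and the tails gives (N3).

### A.4. The Case $m\le H\sqrt n$

Here $n\le H^2\rho^2$.

**Constants.** For an integer $K\ge CH^4/\varepsilon^2$, put $A=K^2/\varepsilon^3$. Let $K'>K$ be an integer large enough that the cost in Lemma 6, with $\tau=K'/m$, is at most $\zeta m$.

Start at $K=\lceil CH^4/\varepsilon^2\rceil$ and iterate $K\mapsto K'$. By (3), one of the first $4C/\varepsilon^2$ values satisfies
$$n\int_{K/m<y\le K'/m}gy^2\le\varepsilon^2.\tag{8}$$
Fix this $K$, and let $Z=\{|y|\le K/m\}$.

**Outside the core.** By (5), the expected count outside $Z$ is $O(\varepsilon^2n/H^2)=O(\varepsilon^2\rho^2)$. By (F2) and Lemma 1, we may make this part a Poisson process and fix the core count at $\lfloor n\theta(Z)\rfloor$.

On $\{y<-K/m\}$, where all our scores vanish, thin the bad process to intensity $ng$. On the band in (8), give both types intensity $ng$, using (F1). On $\{y>K'/m\}$, apply Lemma 6.

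**The core.** Divide $Z$ into at most $3K/\varepsilon$ classes, on each of which $y$ varies by at most $\varepsilon/m$. On each class, replace $b$ by the multiple of $g$ with the same mass. The density changes by a factor $1+O(\varepsilon/m)$, which is harmless by Lemma 1.

Put $\beta=\varepsilon^3/K^3$, and call a class *small* if its $g$-mass is below $\beta m^2/n$. The largest class has $g$-mass at least $\varepsilon/(6K)$, so it is not small. Merge all small classes into it, and again make $b$ proportional to $g$ there, preserving its mass.

The $g$-weighted average of $b/g$ minimizes the weighted squared deviation. Comparing it with the value on the largest class shows that $n$ times the squared Hellinger distance of this change is
$$O\big((K/m)^2\cdot(K/\varepsilon)\cdot\beta m^2\big)=O(\varepsilon^2).$$
So this change is harmless by (F1).

Let $Z_1,\dots,Z_d$ be the resulting classes. Each has $\lambda_j\ge\beta m^2\ge L^3m$. Under either type, $N_j$ has mean within $K\lambda_j/m+1$ of $\lambda_j$ and variance at most $2\lambda_j$. By Chebyshev's inequality, with probability at least $1-\varepsilon$, all $j$ satisfy
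$$|N_j-\lambda_j|\le K\lambda_j/m+1+\sqrt{2d\lambda_j/\varepsilon}\le A\lambda_j/m.$$
When this fails, reset each $N_j$ to $\lfloor\lambda_j\rfloor$. This gives (N1).

Given the counts, the points in $Z_j$ are i.i.d. from $g(\cdot\mid Z_j)$ under both types. Let $E$ consist of the first $n_j$ points of each class and all points outside $Z$. Then (N2) holds, and the counts are independent of $E$. Apart from its points in $\{y>K'/m\}$, the set $E$ has the same law under both types. Lemma 6 therefore gives (N3).

Finally, in both cases the regions and scores are obtained by sorting the pieces by $b/g$ and evaluating finite sums and elementary functions. The same is true of the two scores in Lemma 4. All of them can therefore be computed in polynomial time. ∎
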